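\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\knn}{\langle k_\textrm{nn}\rangle}
\newcommand{\km}{\langle k\rangle}
\newcommand{\kmax}{k_{\max}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{For Which Death Rates Is $b/c>\knn$ the Condition for Cooperation on Tree-Like Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two conditions have been proposed for cooperation in a death-birth process on a heterogeneous network: $b/c>\km$, where $\km$ is the mean degree, and $b/c>\knn$, where $\knn$ is the mean degree of a neighbor. We ask which process each of them describes. Payoffs are summed over neighbors, selection is weak, and each vertex has its own death rate. On large tree-like expanders with bounded degrees and rates, and on configuration models that satisfy a sparseness condition, we determine the critical ratio up to a factor $1+O(1/d)$, where $d\ge3$ is a lower bound on the degrees. The error is uniform in the heterogeneity of the degrees and the rates. For configuration models with finitely many degrees and death rate $\lambda(k)$, the rule $b/c>\knn$ becomes exact as $d\to\infty$ if and only if $\lambda(k)/k$ has a finite positive limit. The rule $b/c>\km$ does so if and only if $k\lambda(k)$ is slowly varying. The two rules are exchanged by the duality $\lambda\leftrightarrow1/\lambda$. On scale-free configuration models with $2<\gamma\le3$, degrees between $3$ and a growing cutoff at most $\sqrt N/\log^2N$, and $\lambda(k)=k^\alpha$, the critical ratio diverges if and only if $\alpha>0$. We find its order of growth for every $\alpha$.
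\end{abstract}

\begin{keyword}
Games\sep Cooperation\sep Complex Networks\sep Death Rates\sep Coalescing Random Walks
\end{keyword}

\end{frontmatter}

\section{Introduction}

A cooperator in a Prisoner's Dilemma pays a cost $c$ to give a benefit $b$. Such behavior loses in a well-mixed population, but it can spread on a network, where cooperators tend to be next to each other \cite{NM}. For the death-birth process with weak selection, Ohtsuki et al.~\cite{Ohtsuki} proposed the condition $b/c>\km$. It has since been proved for large regular networks \cite{Chen}. For heterogeneous networks, with payoffs summed over neighbors, Konno~\cite{Konno} used pair and mean-field approximations to obtain instead
\begin{align}
\frac bc>\knn=\frac{\langle k^2\rangle}{\km}.\label{eq:konno}
\end{align}
He inferred that scale-free networks lose the ability to support cooperation as they grow.

Allen et al.~\cite{Allen} later expressed the critical ratio $(b/c)^*$ of any network through the meeting times of two random walks, both for summed and for averaged payoffs; see also Ref.~\cite{MA}. These times solve a linear system with one unknown for each pair of vertices, so the dependence on the degrees is not explicit. Their computations for averaged payoffs show a wide scatter of $(b/c)^*$ at a given mean neighbor degree. The work closest to ours is that of Meng et al.~\cite{Meng}, who gave each vertex its own death rate. For averaged payoffs they found, by a mean-field approximation and numerically, that slowly updating hubs help cooperation and quickly updating hubs hinder it. Their approximation has no error bound, and summed and averaged payoffs can behave very differently on heterogeneous networks \cite{MFH}.

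In the present paper we ask whether there is a process for which Eq.~\eqref{eq:konno} is the true condition. The question comes from one step in Ref.~\cite{Konno}. A mean-field relation, discussed in Appendix~B there, makes the expected number of cooperators constant in the absence of selection. On a heterogeneous network this conservation law fails when all players die at the same rate. It holds when they die at rates proportional to their degrees \cite{Suchecki}.

We therefore let vertex $x$, of degree $k_x$, die at rate $\lambda_x$, and put
\begin{align}
\eta_{xy}=\frac{\lambda_x/k_x+\lambda_y/k_y}{\lambda_x+\lambda_y},\qquad
\kappa=\frac{\sum_{\text{links }xy}(k_x+k_y)}{\sum_{\text{links }xy}(k_x+k_y)\,\eta_{xy}}.\label{eq:kappa}
\end{align}
We will prove that $(b/c)^*=\kappa\,(1+O(1/d))$ on two classes of large tree-like networks with degrees at least $d\ge3$. The constant in the error term is absolute, and even for $d=3$ the formula is correct within an absolute factor. If $\lambda_x\propto k_x$, then $\kappa=\knn$, whatever the degree correlations. If $\lambda_x\propto1/k_x$ and the network is uncorrelated, then $\kappa$ reduces to $\km$. We will also characterize the death rates for which each rule becomes exact at large degrees. Equal death rates are not among them for either rule. Konno's conclusion on scale-free networks nevertheless holds, under the cutoff assumption of section~\ref{sec:sf}, as soon as the death rate is any positive power of the degree.

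The main difficulty is that no bound on the ratios of neighboring degrees or rates may enter the constants. The benefit is a difference of two sums, and it can be arbitrarily small compared with the cost. We control it by splitting each meeting probability according to the place of the last meeting and proving a monotonicity property for each part.

Section~\ref{sec:model} defines the model. Sections~\ref{sec:fix} to~\ref{sec:condition} derive the condition, and section~\ref{sec:intuition} explains it informally. Section~\ref{sec:which} identifies the death rates that belong to the two rules, and section~\ref{sec:sf} treats scale-free networks. Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

The network $G$ is connected and has $N$ vertices. All degrees are at least a fixed integer $d\ge3$. Multiple links and loops are allowed, and neighbors are counted with multiplicity, a loop counting twice. Let $A$ be the adjacency matrix, $P_{xy}=A_{xy}/k_x$, and $W=\sum_xk_x$. Angular brackets denote averages over vertices. The quantity $\knn=\langle k^2\rangle/\km$ is the mean degree at an end of a random link.

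We write $s_x=1$ for a cooperator and $s_x=0$ for a defector. The payoff of $x$ is
\begin{align}
\Pi_x=b\sum_yA_{xy}s_y-c\,k_xs_x,\qquad b,c>0,
\end{align}
and its fitness is $1-w+w\Pi_x$. The player at $x$ dies at rate $\lambda_x>0$. A neighbor, chosen with probability proportional to fitness, then passes its strategy to $x$. Equal rates give the model of Ref.~\cite{Konno}. The case $\lambda_x\propto k_x$ arises when each contact carries the same risk of death, or prompts a revision of strategy at the same rate.

Let $\rho_\textrm{C}$ be the fixation probability of one cooperator placed uniformly at random. Cooperation is favored if $\rho_\textrm{C}>1/N$ for all sufficiently small $w>0$, and disfavored if the reverse inequality holds. Thus $w\to0$ is always taken before $N\to\infty$.

For uncorrelated networks we need the value of Eq.~\eqref{eq:kappa} with $A_{xy}$ replaced by $k_xk_y/W$. We denote it by $\kappa_0$:
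\begin{align}
\frac1{\kappa_0}=\sum_{x,y}\frac{k_x^2}{N\langle k^2\rangle}\,\frac{k_y}{W}\,\eta_{xy}.\label{eq:kappa0}
\end{align}
Both $\kappa$ and $\kappa_0$ lie between $d$ and the largest degree $\kmax$. We consider sequences of networks with $N\to\infty$ in either of the following classes.

\medskip\noindent
\textbf{(A) Tree-like expanders.} The degrees and the ratio $\lambda_{\max}/\lambda_{\min}$ are bounded. The second largest eigenvalue of $P$ is bounded away from $1$. For each $r$, the fraction of vertices whose ball of radius $r$ contains a cycle tends to $0$.

\medskip\noindent
\textbf{(B) Configuration models.} The degrees and rates are prescribed, and the $W$ link ends are paired uniformly at random. The ratio $\lambda_{\max}/\lambda_{\min}$ is at most a fixed power of $W$, and
\begin{align}
\kappa_0\,\varepsilon_N\to0,\qquad
\varepsilon_N=\frac{R^2\knn\log^2W+R\,\kmax\log W}{W},\qquad
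R=\frac{W}{\lambda_{\min}\sum_xk_x/\lambda_x}.\label{eq:sparse}
\end{align}

Class (A) makes no assumption on the degree correlations. In class (B), $R\ge1$ is the longest life expectancy divided by the mean life expectancy of a neighbor. Condition~\eqref{eq:sparse} is automatic when the degrees and the ratios of rates are bounded, and we will verify it for scale-free networks. Statements about class (B), including connectedness, hold with probability tending to one, and limits are in probability.

The derivation has three steps. We first write $\rho_\textrm{C}$ in terms of meeting times. We then replace these by meeting probabilities on an infinite tree. Finally we reduce the meeting probabilities to the numbers $\eta_{xy}$.

\section{Fixation probability and meeting times}\label{sec:fix}

Consider a walker that leaves $x$ at rate $\lambda_x$ along a uniformly chosen link. It is reversible with respect to $\pi_x=k_x/(\lambda_xZ)$, where $Z=\sum_xk_x/\lambda_x$. Let $\zeta$ be the first meeting time of two independent walkers, and let $\tau(x,y)$ be its mean when they start at $x$ and $y$.

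Given $x$, choose two neighbors $y$ and $u$ of $x$ independently and uniformly, and then a uniform neighbor $v$ of $u$. Let $E_x$ denote the expectation over these three steps, and put
\begin{align}
\B=\sum_xk_x^2\,E_x[\tau(v,y)-\tau(x,y)],\qquad
\C=\sum_xk_x^2\,E_x[\tau(x,v)].\label{eq:BC}
\end{align}
The method of Refs.~\cite{Chen,Allen,MA} gives
\begin{align}
\rho_\textrm{C}=\frac1N+\frac{w}{NZ}\,(b\B-c\C)+O(w^2).\label{eq:rho}
\end{align}

We recall the argument. The weighted frequency $\sum_x\pi_xs_x$ has initial mean $1/N$ and final mean $\rho_\textrm{C}$. Its drift is $wD+O(w^2)$, where
\begin{align*}
ZD&=\sum_xk_x\big[P(s\Pi)-(Ps)(P\Pi)\big]_x=\sum_xk_x\Pi_x\,(s-P^2s)_x\\
&=\sum_xk_x^2\,E_x[(bs_y-cs_x)(s_x-s_v)].
\end{align*}
The drift vanishes in the absorbing states, and the expected time spent in every other state is smooth in $w$. Hence the coefficient of $w$ in $\rho_\textrm{C}$ is the time integral of the mean of $D$ at $w=0$. At $w=0$ the ancestral lines are coalescing walkers, so the mean of $s_xs_y$ at time $t$ is $[1-\Pr_{x,y}(\zeta>t)]/N$. Integrating gives Eq.~\eqref{eq:rho}.

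If $\B>0$, cooperation is therefore favored above $(b/c)^*=\C/\B$ and disfavored below it.

Now let $\tilde G$ be the universal covering tree of $G$, that is, the tree of non-backtracking walks from a fixed vertex. It inherits the degrees and the rates, and every walk on $G$ lifts to it. Let $h(x,y)$ be the probability that two independent walkers on $\tilde G$ ever meet, with $h(x,x)=1$. Lifting the three steps above, we define
\begin{align}
\tilde\B=\sum_{x\in G}k_x^2\,E_x[h(x,y)-h(v,y)],\qquad
\tilde\C=\sum_{x\in G}k_x^2\,E_x[1-h(x,v)].\label{eq:tildeBC}
\end{align}
These do not depend on the choice of the lift of $x$.

\begin{lemma}\label{lem:transfer}
In classes (A) and (B), with $T=\sum_{x,y}\pi_x\pi_y\tau(x,y)$,
\begin{align*}
|\B/T-\tilde\B|+|\C/T-\tilde\C|=o\big(N\langle k^2\rangle/\kappa\big).
\end{align*}
In class (B), moreover, $\kappa/\kappa_0\to1$.
\end{lemma}

The proof is given in \ref{app:sum} and \ref{app:transfer}.

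\section{Meeting probabilities on a tree}\label{sec:tree}

In this section all vertices belong to $\tilde G$. We put $\theta=1/(d-1)$ and $a_x=\lambda_x/k_x$, and write $x\sim u$ for adjacency. Removing a link $uv$ splits the tree into the side of $u$ and the side of $v$.

A walker away from a given vertex jumps toward it with probability at most $1/d$. Hence $\theta^{\text{distance}}$ is a supermartingale until the distance vanishes, both for one walker and a fixed target and for two walkers. In particular,
\begin{align}
h(x,y)\le\theta^{\operatorname{dist}(x,y)}.\label{eq:hdist}
\end{align}
For $x\sim u$, let $f_{xu}(t)$ be the density of the time at which a walker from $x$ first reaches $u$. Its total mass $F_{xu}$ is at most $\theta$. Conditioning on the first jump gives $k_xF_{xu}=1+F_{xu}\sum_{y\sim x,\,y\ne u}F_{yx}$. Therefore
\begin{align}
F_{xu}\le\frac1{(1-\theta)k_x},\qquad
F_{xu}\sum_{y\sim x,\,y\ne u}F_{yx}\le\frac{(k_x-1)\theta}{k_x-(k_x-1)\theta}=\frac{k_x-1}{(d-2)k_x+1}.\label{eq:F}
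\end{align}

Let $p_t(x,z)$ be the transition probability of one walker, with $p_t=0$ for $t<0$. Two independent walkers at $z$ separate at rate $2\lambda_z$. Let $e_z$ be the probability that they never meet after this separation. Since $e_z\ge1-\theta$, walkers that meet at all have a last meeting. Splitting according to its place, we obtain
\begin{align}
h(x,y)=\sum_zh_z(x,y),\qquad h_z(x,y)=2\lambda_ze_z\int p_t(x,z)\,p_t(y,z)\,dt.\label{eq:last}
\end{align}
We will compare the terms of this sum by delaying one of the walkers. For this purpose define
\begin{align*}
\Gamma_{uz}(s)=2\lambda_ze_z\int p_t(u,z)\,p_{t-s}(u,z)\,dt,\qquad\text{so that }\Gamma_{uz}(0)=h_z(u,u).
\end{align*}

\begin{lemma}\label{lem:lag}
(a) Each $f_{xu}$ is nonincreasing on $[0,\infty)$. Each $\Gamma_{uz}$ is even, and nonincreasing on $[0,\infty)$.

(b) Let $f$ and $\Gamma$ be nonnegative functions with these respective properties, and let $\Phi(s)=\int_0^\infty f(t)\Gamma(t+s)\,dt$. Then $\Phi(s)\le\Phi(0)$ for $s\ge0$, and $\Phi(s)\le2\Phi(0)$ for all $s$.
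\end{lemma}

\begin{proof}
(a) By reversibility and the spectral theorem, $p_t(z,z)$ is a mixture of nonincreasing exponentials. The same holds for $f_{xu}(t)$, which is $a_x$ times the probability that a walker from $x$, killed at $u$, is at $x$ at time $t$.

If $u=u_0,u_1,\dots,u_n=z$ is the path from $u$ to $z$, then
\begin{align*}
p_\cdot(u,z)=f_{u_0u_1}*\dots*f_{u_{n-1}u_n}*p_\cdot(z,z).
\end{align*}
Each factor $g$ is bounded, integrable and nonincreasing on $[0,\infty)$. Its autocorrelation $\int_0^\infty g(t)g(t+|s|)\,dt$ is therefore nonincreasing in $|s|$. The function $\Gamma_{uz}$ is a multiple of the convolution of these autocorrelations. Convolution preserves the property of being even and nonincreasing in $|s|$. This is Wintner's theorem \cite{Wintner}, and it follows by writing each factor as a mixture of indicators of centered intervals.

(b) The first claim is immediate. For the second, $f$ is a mixture of indicators of intervals $[0,L]$, and $\int_s^{s+L}\Gamma\le\int_{-L/2}^{L/2}\Gamma\le2\int_0^L\Gamma$.
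\end{proof}

For a link $uv$, let $h^u(u,v)$ be the sum of $h_z(u,v)$ over $z$ on the side of $u$. Thus $h(u,v)=h^u(u,v)+h^v(u,v)$.

\begin{lemma}\label{lem:link}
For every link $uv$,
\begin{align*}
\eta_{uv}\le h(u,v)\le U_d\,\eta_{uv},\qquad U_d=\frac{2(1+1/d)}{(1-\theta)^3}-1.
\end{align*}
\end{lemma}

\begin{proof}
The walkers meet at the first jump with probability $\eta_{uv}$, which gives the lower bound. For the upper bound we estimate $h^u(u,v)$.

First let $z\ne u$, and let $x\ne v$ be the neighbor of $u$ in the direction of $z$. We have $p_\cdot(u,z)=f_{ux}*p_\cdot(x,z)$ and $p_\cdot(v,z)=f_{vu}*f_{ux}*p_\cdot(x,z)$. Since $\Gamma_{xz}$ is largest at $0$, it follows that $h_z(u,v)\le F_{vu}F_{ux}^2\,h_z(x,x)$. Now $\sum_zh_z(x,x)=1$. By Eq.~\eqref{eq:F}, all such $z$ together contribute at most
\begin{align}
F_{vu}\sum_{x\sim u}F_{ux}^2\le\frac{1}{(1-\theta)^3k_uk_v}\le\frac{\eta_{uv}}{(1-\theta)^3d},\label{eq:far}
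\end{align}
where we used $\eta_{uv}\ge1/\max(k_u,k_v)$.

Next let $z=u$. Write $p_\cdot(u,u)=\mu*e^{-\lambda_ut}$, where $\mu$ is the expected counting measure of the arrival times at $u$. Similarly $f_{vu}=\mu'*(a_ve^{-\lambda_vt})$, where $\mu'$ counts the arrivals at $v$ before $u$ is reached. Both measures have a unit atom at $0$ and total mass at most $1/(1-\theta)$. Since $e_u\le1$,
\begin{gather*}
h_u(u,v)\le\iiint\Phi(s_2+s_3-s_1)\,\mu(ds_1)\,\mu(ds_2)\,\mu'(ds_3),\\
\Phi(s)=\int_0^\infty a_ve^{-\lambda_vt}e^{-\lambda_u|t+s|}\,dt.
\end{gather*}
The atom at the origin contributes $\Phi(0)=a_v/(\lambda_u+\lambda_v)$. Elsewhere we use $\Phi\le2\Phi(0)$. Thus
\begin{align}
h_u(u,v)\le\Big(\frac2{(1-\theta)^3}-1\Big)\frac{a_v}{\lambda_u+\lambda_v}.\label{eq:near}
\end{align}
Adding Eqs.~\eqref{eq:far} and~\eqref{eq:near} to their counterparts with $u$ and $v$ exchanged proves the lemma.
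\end{proof}

\begin{lemma}\label{lem:path}
For every path $v,u,x,y$ of four distinct vertices,
\begin{align*}
h(v,y)\le F_{yx}F_{xu}\big[h^v(u,v)+2h^u(u,v)\big]+F_{vu}F_{ux}\big[h^y(x,y)+2h^x(x,y)\big].
\end{align*}
\end{lemma}

\begin{proof}
Let $z$ be on the side of $u$ of the middle link $ux$. Then $p_\cdot(y,z)=f_{yx}*f_{xu}*p_\cdot(u,z)$, so
\begin{align*}
h_z(v,y)=\int_0^\infty(f_{yx}*f_{xu})(s)\,J(s)\,ds,\qquad
J(s)=2\lambda_ze_z\int p_t(v,z)\,p_{t-s}(u,z)\,dt.
\end{align*}
Note that $J(0)=h_z(u,v)$. If $z$ is on the side of $v$ of the link $uv$, then Lemma~\ref{lem:lag} gives
\begin{align*}
J(s)=\int_0^\infty f_{uv}(t)\,\Gamma_{vz}(t+s)\,dt\le J(0).
\end{align*}
Otherwise it gives
\begin{align*}
J(s)=\int_0^\infty f_{vu}(t)\,\Gamma_{uz}(t-s)\,dt\le2J(0).
\end{align*}
Summing over these $z$ gives at most the first term of the claim. By symmetry, the vertices on the side of $x$ give at most the second.
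\end{proof}

\section{The condition of favoring cooperation}\label{sec:condition}

We can now evaluate Eq.~\eqref{eq:tildeBC}. The sums below run over links and walks of $G$, and each summand is evaluated on a lift.

In the cost term, $v$ is at distance two from $x$ with probability at least $1-1/d$. Since $(1-1/d)(1-\theta^2)=1-\theta$, Eq.~\eqref{eq:hdist} gives
\begin{align}
(1-\theta)N\langle k^2\rangle\le\tilde\C\le N\langle k^2\rangle.\label{eq:Cbound}
\end{align}

The benefit term is
\begin{align*}
\tilde\B=\sum_{\text{links }uv}(k_u+k_v)\,h(u,v)-\sum_{\text{walks }y,x,u,v}\frac{h(v,y)}{k_u}.
\end{align*}
We sort the walks in the second sum into three kinds. Those with $y=u$ subtract $h(u,v)$ once for each end of each link $uv$. Those with $y\ne u$ and $v=x$ subtract $h(x,y)\sum_{u\sim x,\,u\ne y}1/k_u$ for each end $x$ of each link $xy$. The others do not backtrack, and we pair each of them with its reverse. Thus
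\begin{align}
\tilde\B=\sum_{\text{links }uv}(S_{uv}+S_{vu})\,h(u,v)-\sum_{\text{paths }v,u,x,y}\Big(\frac1{k_u}+\frac1{k_x}\Big)h(v,y),\label{eq:regroup}
\end{align}
where the paths are unoriented and
\begin{align*}
S_{uv}=\sum_{x\sim u,\,x\ne v}\Big(1-\frac1{k_x}\Big)\ge\Big(1-\frac1d\Big)(k_u-1).
\end{align*}

Lemma~\ref{lem:path} charges each path to its two outer links. Fix an oriented link $v,u$ and sum over its continuations $x,y$. By Eq.~\eqref{eq:F}, the coefficient of $h^v(u,v)+2h^u(u,v)$ in the charge is at most
\begin{align*}
\sum_{x\sim u,\,x\ne v}\Big(1-\frac1{k_x}\Big)\frac{1+k_x/k_u}{(d-2)k_x+1}\le\sigma_uS_{uv},\qquad
\sigma_u=\Big(1+\frac d{k_u}\Big)\theta^2\le2\theta^2.
\end{align*}
Here we used that the last fraction in the sum decreases in $k_x$ and that $(d-2)d+1=\theta^{-2}$. After all charges, the coefficient of $h^u(u,v)$ is at least
\begin{align}
(1-2\sigma_u)S_{uv}+(1-\sigma_v)S_{vu}\ge\max\Big(1-4\theta^2,\frac18\Big)\Big(1-\frac1d\Big)(k_u+k_v-2).\label{eq:net}
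\end{align}
For $d\ge4$ this inequality follows from $\sigma_u,\sigma_v\le2\theta^2$. For $d=3$ we have $\sigma_u,\sigma_v\le1/2$, and there are two cases. If $k_u\ge4$, then $1-2\sigma_u\ge1/8$. If $k_u=3$, then $k_v-1\ge(k_u+k_v-2)/2$, and the second term alone is enough.

Finally, $k_u+k_v-2\ge(1-1/d)(k_u+k_v)$, and $\sum_{\text{links}}(k_u+k_v)\eta_{uv}=N\langle k^2\rangle/\kappa$. Equations~\eqref{eq:regroup} and~\eqref{eq:net} and Lemma~\ref{lem:link} therefore give
\begin{align}
L_d\,\frac{N\langle k^2\rangle}{\kappa}\le\tilde\B\le U_d\,\frac{N\langle k^2\rangle}{\kappa},\qquad
L_d=\Big(1-\frac1d\Big)^2\max\Big(1-4\theta^2,\frac18\Big).\label{eq:Bbound}
\end{align}
Combining Eqs.~\eqref{eq:Cbound} and~\eqref{eq:Bbound} with Lemma~\ref{lem:transfer}, we have proved the following.

\begin{theorem}\label{thm:main}
For networks in class (A) or (B) with degrees at least $d\ge3$, we have $\B>0$ for large $N$, and
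\begin{align*}
\frac{1-\theta}{U_d}-o(1)\le\frac{(b/c)^*}{\kappa}\le\frac1{L_d}+o(1).
\end{align*}
The constants $(1-\theta)/U_d$ and $1/L_d$ are positive, depend only on $d$, and equal $1+O(1/d)$. In class (B), $\kappa$ may be replaced by $\kappa_0$.
\end{theorem}

\section{Intuition: Why does $\knn$ belong to death in proportion to degree?}\label{sec:intuition}

This section is informal and is not used in the proofs. A payoff at $x$ matters in proportion to $k_x$, because $x$ competes for $k_x$ vacancies. The two donations along a link $xy$ therefore have a weighted cost $c(k_x+k_y)$. A benefit helps cooperation only to the extent that the recipient is related to the donor. When degrees are large, two neighbors are closely related mainly because the one who died last copied the other. The last to die was $x$ with probability $\lambda_x/(\lambda_x+\lambda_y)$, and it copied $y$ with probability $1/k_x$. Adding the opposite case gives $\eta_{xy}$. The weighted benefit of the link is thus $b(k_x+k_y)\eta_{xy}$, and comparing the totals gives $b/c>\kappa$.

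If $\lambda_x\propto k_x$, then $(k_x+k_y)\eta_{xy}=2$ on every link. Each link end returns one benefit $b$, against an average cost $c\knn$. This is the single extra cooperating neighbor in the argument of Refs.~\cite{Ohtsuki,Konno}. With equal death rates, by contrast, a small vertex next to a hub is the last to die half of the time. The two stay related however large the hub is, and the link returns much more.

\section{Which death rates give $\knn$ and which give $\km$}\label{sec:which}

Expanding the products shows that
\begin{align}
(k_x+k_y)\eta_{xy}=2-\psi_{xy},\qquad\psi_{xy}=\frac{(k_x-k_y)(a_x-a_y)}{\lambda_x+\lambda_y}<1.
\end{align}
Let $\bar\psi$ be the average of $\psi$ over links. Let $E_*$ denote the average over two independent vertices, each chosen with probability proportional to degree. Then
\begin{align}
\kappa=\frac{\knn}{1-\bar\psi/2},\qquad\kappa_0=\frac{\knn}{1-E_*\psi/2}.\label{eq:psi}
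\end{align}

Three consequences hold on every network. First, $\kappa=\knn$ if $\lambda_x\propto k_x$. Second, suppose that the rate is a function $\lambda(k)$ of the degree. Then $\kappa\le\knn$ if $\lambda(k)/k$ is nonincreasing, which includes equal rates, and $\kappa\ge\knn$ if it is nondecreasing. Third, $\kappa<2\knn$ for all rates.

The factor $2$ cannot be lowered. Take $\lambda(k)=k^2$ and a configuration model with degrees $d,d^2,\dots,d^m$, each carrying a fraction $1/m$ of the link ends. As $d\to\infty$ we have $\psi\to1$ for distinct degrees, so $\kappa_0/\knn\to2m/(m+1)$.

Replacing every $\lambda_x$ by $1/\lambda_x$ exchanges the two weights in $\eta_{xy}$. Hence $\eta_{xy}[\lambda]+\eta_{xy}[1/\lambda]=1/k_x+1/k_y$. Inserting this into Eq.~\eqref{eq:kappa0} gives a duality, valid for all rates:
\begin{align}
\frac1{\kappa_0[\lambda]}+\frac1{\kappa_0[1/\lambda]}=\frac1{\knn}+\frac1{\km}.\label{eq:dual}
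\end{align}
Since $\lambda\propto k$ gives $\kappa_0=\knn$, the rates $\lambda\propto1/k$ give $\kappa_0=\km$.

We now show that these are essentially the only possibilities. Fix a function $\lambda(k)$. We call the rule $b/c>\knn$ \emph{asymptotically exact} if for every $\epsilon>0$ there is a $d$ with the following property. For every degree distribution with finite support in $[d,\infty)$, the configuration model with that distribution satisfies $|(b/c)^*/\knn-1|<\epsilon$ with probability tending to one. We use the same definition for the rule $b/c>\km$. A positive sequence $g(k)$ is \emph{slowly varying} if $g(l)/g(k)\to1$ as $k\to\infty$, uniformly for $k\le l\le2k$.

\begin{theorem}\label{thm:rules}
(a) The rule $b/c>\knn$ is asymptotically exact if and only if $\lambda(k)/k$ converges to a finite positive limit.

(b) The rule $b/c>\km$ is asymptotically exact if and only if $k\lambda(k)$ is slowly varying.
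\end{theorem}

\begin{proof}
These models are in class (B), so by Theorem~\ref{thm:main} we may replace $(b/c)^*$ by $\kappa_0$ in the definition. Write $a(k)=\lambda(k)/k$, and let $\psi(k,l)$ be the value of $\psi$ for degrees $k$ and $l$. From its definition,
\begin{align}
|\psi(k,l)|\le\Big|\frac{a(k)}{a(l)}-1\Big|\quad(l\ge k),\qquad
|\psi(k,l)|\ge\frac{|a(k)-a(l)|}{2\,(a(k)+a(l))}\quad(l\ge2k).\label{eq:psibounds}
\end{align}
As a test we use the distribution in which the degrees $k$ and $l$ each carry half of the link ends. For it, $E_*\psi=\psi(k,l)/2$ and $\km/\knn=4kl/(k+l)^2$.

(a) By Eq.~\eqref{eq:psi}, exactness means that $E_*\psi\to0$ as $d\to\infty$, uniformly over the distributions. If $a(k)$ has a finite positive limit, this follows from the first bound in Eq.~\eqref{eq:psibounds}.

Conversely, the test distribution and the second bound show that $a(l)/a(k)\to1$ as $k\to\infty$, uniformly for $l\ge2k$. Comparing any two large indices with a third that is at least twice as large as both, we see that $\log a(k)$ is a Cauchy sequence.

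(b) Now let $\psi$ and $a$ refer to the dual rates $1/\lambda$, so that $a(k)=1/(k\lambda(k))$. Equations~\eqref{eq:psi} and~\eqref{eq:dual} give
\begin{align}
\frac{\km}{\kappa_0[\lambda]}-1=\frac{\km}{2\knn}\,E_*\psi.\label{eq:dualerr}
\end{align}
If the rule is exact, the test distribution shows that $a(l)/a(k)\to1$ uniformly for $2k\le l\le4k$. For $k\le l\le2k$ we compare both indices with $2l$. Thus $a$ is slowly varying.

Conversely, let $a$ be slowly varying and let $0<\epsilon<1$. Choose $d$ so that $|\log_2(a(l)/a(k))|\le\epsilon$ whenever $d\le k\le l\le2k$. Iterating this bound gives
\begin{align*}
|\psi(k,l)|\le(2l/k)^\epsilon-1\le2\epsilon\,l/k\qquad(l\ge k\ge d).
\end{align*}
Since $E_*[k_x/k_y+k_y/k_x]=2\knn/\km$, the right side of Eq.~\eqref{eq:dualerr} is at most $2\epsilon$ in absolute value.
\end{proof}

\section{If hubs die faster, then large scale-free networks suppress cooperation}\label{sec:sf}

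We write $\asymp$ for equality up to positive factors bounded independently of $N$. Fix $2<\gamma\le3$. Consider configuration models with degrees at least $d\ge3$, in which the fraction of vertices of degree at least $k$ is $\asymp k^{1-\gamma}$, uniformly for $1\le k\le\kmax/2$. We assume
\begin{align}
\kmax\to\infty,\qquad\kmax\le\frac{\sqrt N}{\log^2N}.\label{eq:cutoff}
\end{align}
Up to the logarithm, this is the usual cutoff for scale-free networks without degree correlations \cite{BPV}.

\begin{theorem}\label{thm:sf}
On these networks let $\lambda(k)=k^\alpha$, with $\alpha$ a fixed real number. If $2<\gamma<3$, then with probability tending to one
\begin{align*}
\Big(\frac bc\Big)^*\asymp
\begin{cases}
1,&\alpha\le0,\\
\kmax^{\alpha},&0<\alpha<3-\gamma,\\
\kmax^{3-\gamma}/\log\kmax,&\alpha=3-\gamma,\\
\kmax^{3-\gamma}\asymp\knn,&\alpha>3-\gamma.
\end{cases}
\end{align*}
If $\gamma=3$, then $(b/c)^*\asymp1$ for $\alpha\le0$, and $(b/c)^*\asymp\log\kmax\asymp\knn$ for $\alpha>0$.
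\end{theorem}

\begin{proof}
Summation by parts shows that $\langle k^s\rangle\asymp1$ for $s<\gamma-1$, that $\langle k^{\gamma-1}\rangle\asymp\log\kmax$, and that $\langle k^s\rangle\asymp\kmax^{s+1-\gamma}$ for $s>\gamma-1$. In particular $W\asymp N$.

Let $r\ge1$ be the ratio of the larger of $k_x,k_y$ to the smaller. Then
\begin{align*}
2-\psi_{xy}=\frac{(1+r)(1+r^{\alpha-1})}{1+r^\alpha}\asymp r^s,\qquad
s=\begin{cases}1,&\alpha\le0,\\1-\alpha,&0\le\alpha\le1,\\0,&\alpha\ge1.\end{cases}
\end{align*}
Since $r^s\asymp(k_x/k_y)^s+(k_y/k_x)^s$, we have
\begin{align*}
E_*r^s\asymp\frac{\langle k^{1+s}\rangle\langle k^{1-s}\rangle}{\km^2}\asymp\langle k^{1+s}\rangle.
\end{align*}
Equation~\eqref{eq:psi} now gives $\kappa_0\asymp\langle k^2\rangle/\langle k^{1+s}\rangle$, which has the stated order in each case.

To apply Theorem~\ref{thm:main} we check that the networks are in class (B). The ratio of rates is at most $\kmax^{|\alpha|}$. If $\alpha\ge0$, then $R=O(1)$, because a positive fraction of the link ends belong to vertices of bounded degree. Since $\kappa_0,\knn\le\kmax$, we get $\kappa_0\varepsilon_N=O(\kmax^2\log^2N/N)$.

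If $\alpha<0$, the vertices of degree at least $\kmax/2$ carry a fraction $\asymp\kmax^{2-\gamma}$ of the link ends, and their rates are $\asymp\lambda_{\min}$. Hence $R=O(\kmax^{\gamma-2})=O(\kmax)$ and $R\knn=O(\kmax\log\kmax)$. Since $\kappa_0=O(1)$, we get $\kappa_0\varepsilon_N=O(\kmax^2\log^3N/N)$. In both cases Eq.~\eqref{eq:cutoff} implies Eq.~\eqref{eq:sparse}.
\end{proof}

For every $\alpha>0$, then, any fixed ratio $b/c$ fails once the network is large enough. This is the effect of the number of players predicted in Ref.~\cite{Konno}. The process defined there, $\alpha=0$, is exactly at the boundary of the range in which the effect occurs, and does not belong to that range.

\section{Conclusion}\label{sec:conclusion}

We have studied the death-birth process with summed payoffs and individual death rates, in the limit of weak selection. For the networks of classes (A) and (B) with degrees at least $d\ge3$, we obtained four results.

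(i) The critical ratio is $\kappa$ of Eq.~\eqref{eq:kappa}, up to a factor $1+O(1/d)$ whose bounds do not depend on the heterogeneity of the degrees or the rates.

(ii) To this accuracy, $b/c>\knn$ is the condition when the death rate is proportional to degree, even with degree correlations. On configuration models, $b/c>\km$ is the condition when the death rate is inversely proportional to degree. The two rules are dual, and Theorem~\ref{thm:rules} gives all functions $\lambda(k)$ for which either is asymptotically exact.

(iii) To the same accuracy, $b/c>2\knn$ is sufficient for all the rates allowed in these classes, and the factor $2$ is the best possible.

(iv) On the scale-free networks of section~\ref{sec:sf} with death rate $k^\alpha$, the critical ratio diverges exactly when $\alpha>0$. It has the order of $\knn$ exactly when $\alpha>3-\gamma$.

We do not claim that either rule is exact at a fixed $d$. In particular, our error bound does not resolve an additive difference of order one, such as that between $\km$ and $\knn$ for Poisson degrees. Strongly clustered networks, vertices of degree one or two, and a fixed positive $w$ are also outside our results.

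\appendix

\section{The sum over links in the configuration model}\label{app:sum}

We prove that $\kappa/\kappa_0\to1$ in class (B). Put $\varphi_{xy}=(k_x+k_y)\eta_{xy}$, so that $1<\varphi_{xy}\le\kmax$ and $\varphi_{xx}=2$. Let $Q=\sum_{\text{links}}\varphi_{xy}=N\langle k^2\rangle/\kappa$. Two given link ends are paired with probability $1/(W-1)$. Hence
\begin{align*}
E[Q]=\frac{\sum_{x,y}k_xk_y\varphi_{xy}-2W}{2(W-1)}=\big(1+O(1/W)\big)\frac{N\langle k^2\rangle}{\kappa_0}.
\end{align*}
Two disjoint pairs both occur with probability $1/[(W-1)(W-3)]$, and distinct overlapping pairs never do. Therefore
\begin{align*}
\operatorname{Var}[Q]\le\kmax E[Q]+\frac{2}{W-3}E[Q]^2.
\end{align*}
We have $E[Q]\ge W/2$, and $\kmax/W\to0$ by Eq.~\eqref{eq:sparse}. Chebyshev's inequality gives the claim.

\section{From meeting times to the covering tree}\label{app:transfer}

We prove the first assertion of Lemma~\ref{lem:transfer}. That hitting times of a rapidly mixing chain are governed by local escape probabilities is a standard idea \cite{AF}. We need it with an error $o(1/\kappa)$, although $\kappa$ may diverge. We scale time so that $\lambda_{\min}=1$, and hence $Z=W/R$.

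\paragraph{Mixing}
In both classes the spectral gap of $P$ is at least a constant $g>0$. In class (A) this is assumed. For class (B) we use the following known fact \cite{BKW}: there is a constant $\phi>0$ such that a configuration model with degrees in $\{3,4,5\}$ has conductance at least $\phi$ with probability tending to one as its size grows. Split the link ends at each vertex of $G$ into groups of size $3$, $4$ or $5$. The same pairing defines such a model on the groups. Every cut of $G$ is a cut of this model, with the same volumes and the same boundary. Thus $G$ is connected and has conductance at least $\phi$, and Cheeger's inequality gives a gap of at least $\phi^2/2$.

Since all rates are at least $1$, every function $\xi$ on the vertices satisfies
\begin{align*}
\frac1{2Z}\sum_{x,y}A_{xy}(\xi_x-\xi_y)^2\ge\frac gZ\min_m\sum_xk_x(\xi_x-m)^2\ge g\operatorname{Var}_\pi(\xi).
\end{align*}
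The walker on $G$ therefore also has gap at least $g$, and its transition probabilities obey
\begin{align}
|p_s(x,z)/\pi_z-1|\le e^{-gs}/\sqrt{\pi_x\pi_z}.\label{eq:mix}
\end{align}
We have $\pi_x\ge1/(\lambda_{\max}W)$. Hence we can fix a constant $M\ge20$ such that, with $t=M\log W$, the right side is at most $W^{-2}$ for all $s\ge t/2$.

\paragraph{Meeting times}
Let $\nu=\sum_z\lambda_z\pi_z^2$. Then $1/N\le\nu\le R^2\knn/W$, so $\nu t\to0$ in both classes. Let $X$ and $Y$ be two walkers that stay independent after meeting. In stationarity, jumps that land one walker on the other occur at rate $2\nu$. Thus $\Pr(\zeta\le s)\le\nu+2\nu s$ from the stationary start. Taking $s=1/(8\nu)$ shows that $T\ge1/(16\nu)$ for large $N$.

From an arbitrary start, Eq.~\eqref{eq:mix} and the Markov property at time $t/2$ give
\begin{align*}
E[\tau(X_t,Y_t)]&=T\,(1+O(W^{-2})),\\
E[\tau(X_t,Y_t);\,\zeta\le t/2]&=T\,(1+O(W^{-2}))\Pr(\zeta\le t/2),\\
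\Pr(t/2<\zeta\le t)&\le2\nu t.
\end{align*}
Also $\tau(x,y)=E[\min(\zeta,t)]+E[\tau(X_t,Y_t);\,\zeta>t]$. This first shows that $\max\tau\le t+2T=O(T)$. It then gives, uniformly in $x$ and $y$,
\begin{align}
\tau(x,y)/T=1-{\Pr}_{x,y}(\zeta\le t)+O(\nu t).\label{eq:tauT}
\end{align}

\paragraph{Lifting}
Lift the walkers to $\tilde G$, and let $\tilde\zeta\ge\zeta$ be the meeting time of the lifts. Then
\begin{align*}
\Pr(\zeta\le t)-\Pr(\tilde\zeta<\infty)=\Pr(\zeta\le t<\tilde\zeta)-\Pr(t<\tilde\zeta<\infty).
\end{align*}
Before $\tilde\zeta$, jumps occur at total rate at least $2$, and each multiplies $2^{-\text{distance}/2}$ by at most $2\sqrt2/3$ on average. By Eq.~\eqref{eq:hdist} this function dominates $h$. Hence $\Pr(t<\tilde\zeta<\infty)\le e^{-t/10}\le W^{-2}$.

Choose $x$ with probability proportional to $k_x^2$, and then $y,u,v$ as in section~\ref{sec:fix}. Given $G$, let $\chi$ be the sum of the probabilities of $\{\zeta\le t<\tilde\zeta\}$ for the three random starting pairs $(x,y)$, $(v,y)$ and $(x,v)$. Equations~\eqref{eq:BC}, \eqref{eq:tildeBC} and~\eqref{eq:tauT} give
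\begin{align*}
|\B/T-\tilde\B|+|\C/T-\tilde\C|=O\big((\nu t+\chi)\,N\langle k^2\rangle\big).
\end{align*}
It remains to show that $\kappa(\nu t+\chi)\to0$.

\paragraph{Class (A)}
Here $\kappa$ is bounded, so we only need $\chi\to0$. Fix $t_0$. The number of jumps up to time $t_0$ is tight, and a ball of fixed radius around $x$ is a tree with probability tending to one. Walkers that meet without leaving such a ball also have lifts that meet. Thus $\Pr(\zeta\le t_0<\tilde\zeta)\to0$.

By Eq.~\eqref{eq:mix}, all transition probabilities at time $s$ are $O(e^{-gs}+1/N)$. Since the rates are bounded, $\Pr(t_0<\zeta\le t)=O(e^{-gt_0}+t/N)$. Letting $N\to\infty$ and then $t_0\to\infty$ gives $\chi\to0$.

\paragraph{Class (B)}
Here $\nu t=O(\varepsilon_N)$. We show that $E[\chi]=O(\varepsilon_N)$, where the expectation is over the pairing. Markov's inequality, Eq.~\eqref{eq:sparse} and \ref{app:sum} then finish the proof.

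Fix one of the three starting pairs and put $n=\lceil48Rt\rceil$. Generate the three initial steps and the first $n$ jumps of each walker, revealing the pairing only when it is needed. To find the partner of a link end, draw uniformly from all $W$ ends, and redraw if the result is unavailable. Call it a \emph{failure} if a draw belongs to a vertex already visited. At most $m=2n+3$ partners are needed, and the vertex of a draw has mean degree $\knn$. The probability of a failure is therefore at most
\begin{align*}
\frac{m\,(\kmax+m\knn)}{W}=O(\varepsilon_N).
\end{align*}
Without a failure, the revealed links form a tree. In that case the event $\{\zeta\le t<\tilde\zeta\}$ requires one of the walkers to make $n$ jumps by time $t$.

To bound the probability that a given walker does so, run the exploration for the three initial steps and that walker alone. A failure again has probability $O(\varepsilon_N)$. The distance of the lifted walker from its start increases at each jump with probability at least $2/3$. By Hoeffding's inequality, it is at least $n/6$ after $n$ jumps, except with probability $e^{-n/72}$.

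If this holds and there is no failure, the walker visits at least $n/6$ distinct vertices before its $n$th jump. At most four of them were known initially. It has therefore completed a holding time at the vertices of its first $j=\lceil n/6\rceil-4$ draws. These draws are independent, and the mean of $1/\lambda$ at a draw is $Z/W=1/R$. An exponential time $H$ of rate $\lambda\ge1$ satisfies $E[e^{-H}]\le1-1/(2\lambda)$. The probability that all this happens and the $n$th jump occurs by time $t$ is thus at most
\begin{align*}
e^{t}\Big(1-\frac1{2R}\Big)^{j}\le e^{2-3t}.
\end{align*}
Both $e^{-n/72}$ and $e^{2-3t}$ are $O(W^{-2})=O(\varepsilon_N)$. Hence $E[\chi]=O(\varepsilon_N)$, and Lemma~\ref{lem:transfer} is proved.

\end{document}
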